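# Solving the Assignment Problem with Real Costs in an Almost Linear Number of Pricing Operations

Claude

*Autonomous unpublished manuscript*

When the column constraints of an $n\times n$ assignment problem are relaxed, what remains is to find the cheapest column of each row under given prices. This paper shows that the full problem needs hardly more operations of this kind than the relaxed one. A pricing operation inserts or deletes one weighted row or column in a set, or finds the cheapest member of such a set for a given column or row. We give a randomized algorithm which, for arbitrary real costs, finds an exactly optimal assignment with an expected $n^{1+o(1)}$ pricing operations and $n^{2+o(1)}$ further arithmetic operations and comparisons. Neither bound depends on the size of the costs, and the first exponent is best possible. It follows that $n^{3/2+o(1)}$ quantum queries to the cost matrix suffice, whatever the precision of its entries.

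PRICING is the step in which an assignment algorithm consults its cost matrix. Consider the problem

$$\text{(AP)}\qquad \text{Min } \sum_i\sum_j c_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1\ \ (j\in J),\qquad \sum_j x_{ij}=1\ \ (i\in I),\qquad x_{ij}\ge 0,$$

where $I$ is a set of $n$ rows, $J$ is a set of $n$ columns, and the costs are real numbers. Hung and Rom [10] drop the column constraints, so that $n$ row minima solve what is left. They then restore the constraints with the help of alternating path bases. On their random problems a few passes over the matrix were enough, but their worst-case bound allows about $n$ passes. We ask how many minima are really needed.

To count them we use the standard model of weighted nearest neighbor searching. An algorithm may keep any number of sets of rows and sets of columns, each member having a real weight $w$. A *pricing operation* is an insertion, a deletion or a query. A query names a row $i$ and a set of columns, and returns a member $j$ minimizing $c_{ij}+w_j$, together with $c_{ij}$. A column may query a set of rows in the same way. There is no other access to the costs. Real numbers are added, subtracted, multiplied, divided and compared at unit cost.

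The classical methods, such as those of Edmonds and Karp [6] and of Hung and Rom, take $O(n^3)$ steps. Vaidya [16] showed how to implement the Hungarian method with about $n^2$ pricing operations. For integer costs, Sharathkumar and Agarwal [14] reduced this to about $n^{3/2}$, with a factor depending on the size of the costs. Raghvendra, Shirzadian and Sowle [12] describe a subquadratic number of such operations as a major open problem in geometric matching, and obtain one for instances arising from server problems. The almost linear flow algorithm of Chen et al. [2] reads every arc and needs bounded integer data. For real data, almost linear time has recently been reached for shortest paths with negative lengths [8].

We show that an expected $n^{1+o(1)}$ pricing operations and $n^{2+o(1)}$ other steps suffice for every real cost matrix (Theorem 2). The algorithm keeps an optimal alternating path basis for a small set of arcs and averages its dual solutions over time. It admits a new arc when the average comes too close to violating that arc. The averaged prices can be predicted well enough that each row and column has to be repriced only rarely.

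Several tools are borrowed. Adding sampled constraints goes back to Clarkson [3], and our count of them uses the $\varepsilon$-net argument of Haussler and Welzl [9]. The clusters follow the sampling hierarchy of Thorup and Zwick [15], and the use of least random ranks follows Cohen [4]. Results of Eppstein [7] and Indyk [11] are used as subroutines.

## I. BASIS STRUCTURE AND AVERAGED PRICES

Let $V=I\cup J$ be the set of $2n$ nodes. For prices $y\in\mathbb R^V$, the slack of the arc $e=(i,j)$ is

$$s_e(y)=c_{ij}-y_i+y_j .$$

An assignment is optimal if its arcs have zero slack and no arc has negative slack.

Let $H$ be a set of arcs containing the cycle formed by the arcs $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Let $M$ be a cheapest assignment within $H$. Direct every arc of $H$ from its row to its column, with length $c_{ij}$, and add the reverse of every arc of $M$, with length $-c_{ij}$. This network has no negative cycle.

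Take Column 1 as the root. Every node can be reached from it. Indeed, the reachable set has equally many rows and columns and contains both cycle neighbors of each of its rows, and no proper nonempty set has these properties.

Define $y_v(H)$ as minus the distance from the root to $v$. Then $s_e\ge0$ on $H$ and $s_e=0$ on $M$. This is the dual solution of the optimal alternating path basis of [10].

REMARK 1. *After one arc $(i,j)$ is added to $H$, both $M$ and $y(H)$ can be updated in $O(|H|\log n)$ steps.*

To do so, lower $y_i$ until the new slack is nonnegative and release Row $i$. One run of Dijkstra's algorithm reassigns the row, and a second gives the distances from the root.

Let $M^*$ and $y^*$ be the assignment and prices obtained when $H$ contains all arcs, and put $r_e=s_e(y^*)\ge0$. The algorithm does not know them.

Now let time $\tau$ run from $0$ to $\infty$, and let $H$ grow at finitely many moments. Write $y(t)$ for $y(H)$ at time $t$. Set $Y_i(0)=-1$ for rows and $Y_j(0)=0$ for columns, and define

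$$Y(\tau)=Y(0)+\int_0^\tau y(t)\,dt,$$

$$\sigma_e(\tau)=\tau c_{ij}-Y_i(\tau)+Y_j(\tau)=1+\int_0^\tau s_e(y(t))\,dt,$$

$$L_e(\tau)=1+\int_0^\tau |s_e(y(t))|\,dt,$$

$$d_\tau(u,v)=\min_{k\in\mathbb R}\int_0^\tau|y_u(t)-y_v(t)-k|\,dt .$$

Thus $\sigma_e/\tau$ is the slack under the averaged prices $Y/\tau$. The distance $d_\tau$ measures how far a price difference has been from constant. It satisfies the triangle inequality and is continuous and nondecreasing in $\tau$.

THEOREM 1. *Suppose that $\sigma_e(\tau)>0$ for all arcs $e$ and all $\tau$. Then:*

*(a) The last assignment $M$ is optimal for AP, and the last prices have no negative slack.*

*(b) $|Y_v(\tau)-\tau y_v^*|\le n$ for all $v$, and hence $|\sigma_e(\tau)-\tau r_e|\le2n$.*

*(c) $d_\tau(u,v)\le6n$ for all $u,v$.*

*(d) $1+d_\tau(i,j)\le L_e(\tau)\le 2+2d_\tau(i,j)+\sigma_e(\tau)$ for $e=(i,j)$.*

*Proof.* After the last change of $H$, a negative slack would drive $\sigma_e$ to $-\infty$. This gives (a).

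Let $\gamma(t)=c(M)-c(M^*)\ge0$, where $M$ is the assignment at time $t$. Then

$$\sum_{e\in M}r_e=\gamma(t),\qquad \sum_{e\in M^*}s_e(y(t))=-\gamma(t).$$

Integrating the second identity gives

$$\sum_{e\in M^*}\sigma_e(\tau)+\int_0^\tau\gamma(t)\,dt=n. \tag{1}$$

The length of a simple path from the root to $v$ equals $-y_v^*$, plus the sum of $r_e$ over its forward arcs, minus the sum over its reversed arcs. The reversed arcs lie in $M$, so

$$y_v(t)-y_v^*\le\gamma(t). \tag{2}$$

Put $Z=Y(\tau)-\tau y^*$. By (1) and (2), $Z_v\le n$.

For the lower bound, follow a shortest path from the root to $v$ in the network of all arcs and $M^*$. Its arcs have $r_e=0$, so $\sigma_e=Z_j-Z_i$ on them. Hence $Z$ starts at zero, increases along forward arcs, and decreases by $\sigma_e$ along reversed arcs of $M^*$. By (1), $Z_v\ge-n$. This proves (b).

The positive part of $y_v-y_v^*$ has integral at most $n$, and $y_v-y_v^*$ itself has integral at least $-n$. So $\int_0^\tau|y_v-y_v^*|\,dt\le3n$, which gives (c).

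For the left side of (d), take $k=c_{ij}$. For the right side, choose $k'$ with $\int_0^\tau|s_e-k'|\,dt=d_\tau(i,j)$. Then $\tau|k'|\le|\sigma_e-1|+d_\tau(i,j)$ and $L_e\le1+d_\tau(i,j)+\tau|k'|$. ∎

## II. THE PRICING ALGORITHM

We assume that $n$ is large, since otherwise the matrix can simply be read. Put

$$h=\lceil(\log_2 n)^{1/3}\rceil,\qquad \Gamma=20^h,\qquad \theta=\frac1{32\Gamma},$$

and let $q$ be the least power of two with $q^h\ge n^2$. The notation $O^*(\cdot)$ hides a factor $2^{O((\log n)^{2/3})}$. In particular $q$, $\theta^{-h}$ and $(\log n)^{O(h)}$ are all $O^*(1)$. "With high probability" means with probability $1-O(n^{-2})$.

### 1. Restricted Problem

For $a=1,\dots,h$, let $E_a$ contain each arc independently with probability $p_a=q^{a-h}$. Thus $E_h$ contains every arc. The *grade* $g(e)$ is the least $a$ with $e\in E_a$. At first $H$ is the cycle of Section I. It grows by one rule.

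**Admission rule.** *An arc $e$ joins $H$ at the first time when $\sigma_e=\theta^{g(e)}L_e$.*

Once $e$ is in $H$ its slack is nonnegative, so $\sigma_e$ and $L_e$ grow at the same rate. Therefore

$$\sigma_e(\tau)\ge\theta^{g(e)}L_e(\tau)>0\qquad\text{for all } e \text{ and } \tau, \tag{3}$$

and Theorem 1 applies.

With ties broken in a fixed way, the function $y(t)$ is determined by the costs and the sets $E_a$. We call it the *trajectory*. It remains to show that few arcs are admitted and that they can be found cheaply. The structures of the next subsection serve both purposes. Their random choices are independent of the $E_a$, so we analyze them for a fixed trajectory.

### 2. Clusters, Walks and Cells

**Clusters.** Let $B(v,\rho)=\{u:d_\tau(u,v)<\rho\}$. These balls shrink with time.

We construct a *cover of radius* $\Delta$ as follows. Let $S_0=V$ and $S_h=\emptyset$. For $0<k<h$, let $S_k$ contain each node independently with probability $q^{-k}$. Put $\rho_k=20^k\Delta$.

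The *level* of $v$ is the largest $k$ such that $B(v,\rho_k)$ meets $S_k$. Levels can only fall. The node $v$ selects the lowest numbered node $w$ in this intersection. When $w$ is selected at level $k$ for the first time by any node, the *cluster* $B(w,2\rho_k)$ is opened. Afterwards it only loses nodes. This cluster is the *home* of $v$ while $v$ selects $w$ at level $k$.

The home of $v$ contains $B(v,\Delta)$, and every cluster has diameter at most $\Gamma\Delta$.

LEMMA 1. *With high probability, each node belongs to $O^*(1)$ clusters of the cover over all time and changes its home $O^*(1)$ times.*

*Proof.* Call $u$ *$k$-sparse* if $B(u,10\rho_k)$ misses $S_{k+1}$. Once true, this stays true.

The ball takes at most $2n$ values over time, all determined by the trajectory. So with high probability, whenever $u$ is $k$-sparse, the ball has $O(q^{k+1}\log n)$ nodes, of which $O(q\log n)$ are in $S_k$. For $k+1=h$ the first bound is trivial.

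If $v$ has level $k$, then $B(v,20\rho_k)$ misses $S_{k+1}$. Hence every node within $10\rho_k$ of $v$ is $k$-sparse. Thus $u$ enters a cluster of level $k$, or selects a center at that level, only when it is $k$-sparse and the center lies in $B(u,10\rho_k)\cap S_k$. This shrinking set has $O(q\log n)$ members. ∎

A *scale* is a power of two $\Delta$ with $1\le\Delta\le n$. For each scale we keep covers of radii $\Delta$ and $16\Gamma\Delta$. We also regard $V$ itself as a cluster.

**Tags.** For a scale $\Delta\ge2$, name the clusters in the cover of radius $\Delta$ by binary strings of equal length $O(\log n)$.

- The *tags* of a row are the prefixes of the name of its home.
- The tags of a column are the minimal strings which are not a prefix of the name of any cluster currently containing it.

Row $i$ and Column $j$ share a tag exactly when $j$ is outside the home of $i$. At scale 1 all nodes have one common tag. By Theorem 1(d),

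$$i\text{ and }j\text{ share a tag at scale }\Delta\ \Longrightarrow\ L_{ij}\ge\Delta . \tag{4}$$

Conversely, they share a tag whenever $d_\tau(i,j)>\Gamma\Delta$.

**Walks.** Choose an integer $R$ uniformly from $[n^{10},2n^{10}]$. Call an arc *live* at time $\tau$ if $\tau r_e\le R$. For a cluster $C$, let $G_C(\tau)$ be the undirected graph of live arcs on $C$. It only loses nodes and arcs.

A *ranking* consists of independent random permutations $\pi_0,\dots,\pi_h$ of $V$. We draw $\Theta(q\log n)$ rankings, with a sufficiently large constant.

Fix a ranking, a node $v\in C$ and a length $l\le h$. The *least walk* of $v$ is the walk $w_0,\dots,w_l=v$ in $G_C(\tau)$ for which $(\pi_0(w_0),\dots,\pi_l(w_l))$ is lexicographically least, if any walk exists. Its *origin* is $w_0$.

LEMMA 2. *With high probability, each least walk takes $O^*(1)$ values over all time. Moreover, for every arc of every $G_C(\tau)$, its two ends have least walks with the same origin, for some ranking and some pair of lengths differing by one.*

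*Proof.* The graphs do not depend on the rankings. If a set shrinks independently of a random permutation, its least element takes $O(\log n)$ values, except with probability $n^{-b}$ for any desired constant $b$. This is the usual bound on the number of successive minima in a random order.

Apply this to the possible origins. Next condition on $\pi_0$, and apply it to the possible second nodes after each origin that occurs. Continuing in this way gives $(O(\log n))^{h+1}$ walks.

For an arc $(i,j)$, let $N_l$ be the set of origins of all walks of length $l$ ending at $i$ when $l$ is even, and at $j$ when $l$ is odd. Then $\{i\}=N_0\subseteq N_1\subseteq\dots\subseteq N_h$, so $|N_{l+1}|\le q|N_l|$ for some $l$. With probability at least $1/q$, the $\pi_0$-least member of $N_{l+1}$ lies in $N_l$, and then the two origins agree. There are polynomially many graphs and arcs, so a union bound finishes the proof. ∎

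The algorithm holds a copy of every least walk and brings all copies up to date at *revisions*. A revision occurs whenever a cluster is opened, a cluster loses a node, or an arc of a held walk reaches $\sigma_e=3n^{10}$. By Theorem 1(b), such an arc is no longer live, so a revision of the third kind changes a walk. There are therefore $O^*(n)$ revisions.

A held walk from $w$ to $v$ gives a *forecast* $\psi^0$ of $y_v^*-y_w^*$. Add $c_{ij}$ for each step from a column to a row, and subtract $c_{ij}$ for each step from a row to a column. The error is at most the sum of $r_e$ along the walk. As long as the walk is held,

$$\tau\,|\psi^0-(y_v^*-y_w^*)|\le4hn^{10}. \tag{5}$$

**Cells.** A *cell* is specified by

- a scale $\Delta$ and a tag at that scale,
- a cluster $C$ in the cover of radius $16\Gamma\Delta$, and
- a ranking, two lengths $l,l'$ differing by one, and an origin $w$.

Its members are the nodes of $C$ which have the tag and whose held walk has origin $w$. Rows use length $l$ and columns use length $l'$. The cell has parameters

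$$D=16\Gamma^2\Delta,\qquad \varepsilon=\theta^h\Delta .$$

*Auxiliary cells* are defined in the same way with $C=V$, no tags, and $D=\varepsilon=6n$. In both cases every member $v$ has $d_\tau(v,w)\le D$, and $D/\varepsilon=O^*(1)$.

A *stay* is a maximal period during which a node belongs to a cell with one and the same walk. By Lemmas 1 and 2, each node has $O^*(1)$ stays.

During a stay we approximate $F(\tau)=Y_v(\tau)-Y_w(\tau)$ by a linear function $\tau\psi+\zeta$, called an *item*. An item made at time $t$ is chosen as follows.

- If $|F(t)-t\psi^0|\le2D$, take $\psi=\psi^0$, and let $\zeta$ be a multiple of $\varepsilon$ nearest to $F(t)-t\psi^0$.
- Otherwise take $\psi=F(t)/t$ and $\zeta=0$.

The item is replaced when its error $|F(\tau)-\tau\psi-\zeta|$ reaches $\varepsilon$. Thus $|\zeta|\le3D$ and $|F(\tau)-\tau\psi|\le4D$ at all times.

For a row item and a column item in the same cell, put

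$$\hat r=c_{ij}-\psi_i+\psi_j,\qquad \hat\sigma(\tau)=\tau\hat r-\zeta_i+\zeta_j .$$

The origin cancels in $F_i-F_j$, and $\sigma_{ij}>0$. Hence

$$|\hat\sigma(\tau)-\sigma_{ij}(\tau)|\le2\varepsilon,\qquad \tau\hat r\ge-8D. \tag{6}$$

Call a stay, and its current item, *young* at time $\tau$ if the stay is still in progress at time $n^{12}\tau$. Otherwise call them *old*. A stay may span any number of orders of magnitude of $\tau$, but it is old for only $O(\log n)$ of them. This is why the size of the costs does not enter our bounds.

LEMMA 3. *A stay has $O^*(1)$ items. A young row item and a young column item in one cell satisfy $\tau\hat r>-\varepsilon/2$.*

*Proof.* Let $f=y_v-y_w$, which is the derivative of $F$. For a time $T$ in the stay or at its end, choose $k$ with $\int_0^T|f-k|\,dt\le D$. Since $|F(0)|\le1$,

$$|F(t)-tk|\le D+1\qquad(0\le t\le T). \tag{7}$$

Suppose the stay is young at $\tau$, and take $T=n^{12}\tau$. By (5), (7) and Theorem 1(b), both $T|\psi^0-(y_v^*-y_w^*)|$ and $T|\psi^0-k|$ are at most $n^{11}$. Therefore

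$$\tau\,|\psi^0-(y_v^*-y_w^*)|\le\frac1n,\qquad \int_0^\tau|f-\psi^0|\,dt\le D+1 .$$

By the second inequality, every item made up to time $\tau$ has slope $\psi^0$. Each replacement uses at least $\varepsilon/2$ of this integral, so there are $O(D/\varepsilon)$ replacements while the stay is young. By the first inequality, two young items have $\tau\hat r\ge\tau r_{ij}-2/n>-\varepsilon/2$.

Now let the stay end at a finite time $T$. By (7), the current slope always satisfies $\tau|\psi-k|\le6D$. So the integral of $|f-\psi|$ over the part of the stay within $[n^{-12}T,T]$ is at most $D+72D\ln n$. This allows $O((D/\varepsilon)\log n)$ further replacements. ∎

### 3. Algorithm

An item in a cell of scale $\Delta$ may make a *scan*. For each grade $a$, the scan *reports* the arcs joining the item to those items of its cell for which

$$\hat\sigma(\tau)\le20\Gamma\theta^a\Delta. \tag{8}$$

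A *restricted scan* requires in addition that $\tau\hat r\le-\varepsilon/2$. Auxiliary cells make no scans.

The reported arcs are never all listed. Of the arcs reported at grade $a$, only those in $E_a$ are retrieved, and these are *watched* at grade $a$ from then on.

**Step 0. Initialization.** Let $\tau=0$ and let $H$ be the initial cycle. Compute $M$ and $y(H)$. All distances $d_0$ are zero and all arcs are live, so the clusters and walks are known. Go to Step 2.

**Step 1. Advancing time.** Increase $\tau$ to the next moment at which Step 2 or Step 3 has something to do. If there is no such moment, stop and return $M$.

**Step 2. Repricing.**

2.1. Update the clusters and tags. Revise the walks if a revision is due.

2.2. Remove, create and replace items as required. Every new item outside the auxiliary cells is *active* and makes a scan.

2.3. Reactivate the items whose rest has ended. While some cell has an active row item and an active column item with $\tau\hat r\le-\varepsilon$, let both make a restricted scan. Both then *rest* until time $(1+\eta)\tau$, where $\eta=\varepsilon/(8D)$. A resting item remains visible to the scans of other items.

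**Step 3. Admitting arcs.** Add to $H$ each arc outside $H$ which is watched at a grade $a$ and has $\sigma_e=\theta^aL_e$. Update $M$ and $y(H)$ by Remark 1. Return to Step 1.

### 4. Example

The following example illustrates the admission rule. For simplicity $\theta=1/3$ and every arc has grade 1. Let

$$c=\begin{pmatrix}2&4&1\\2&2&4\\2&3&2\end{pmatrix}.$$

The arcs outside the initial cycle are $(1,3)$, $(2,1)$ and $(3,2)$.

| Time | Cost of $M$ | Row prices | Column prices | $s_{13},s_{21},s_{32}$ |
|---|---|---|---|---|
| 0 to 0.1 | 6 | $2,0,-2$ | $0,-2,-4$ | $-5,2,3$ |
| 0.1 to 0.425 | 5 | $1,-1,2$ | $0,-3,0$ | $0,3,-2$ |
| after 0.425 | 5 | $1,1,2$ | $0,-1,0$ | $0,1,0$ |

Arc $(1,3)$ is admitted at time $0.1$, when $\sigma=0.5$ and $L=1.5$. Arc $(3,2)$ is admitted at time $0.425$, when $\sigma=0.65$ and $L=1.95$. Arc $(2,1)$ is never admitted. The solution $x_{13}=x_{22}=x_{31}=1$ is optimal.

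### 5. Proof of Algorithm

We establish four statements. The first three concern the cells and scans belonging to the trajectory of the admission rule, and they hold with high probability.

a. Every admitted arc $e$ is reported at grade $g(e)$ no later than its admission.

b. There are $O^*(n)$ items and scans, and each arc is reported $O^*(1)$ times.

c. The set $X_a$ of arcs ever reported at grade $a$ satisfies $p_a|X_a|=O^*(n)$.

d. With probability at least $1/2$, the steps can be carried out with $O^*(n)$ pricing operations and $O^*(n^2)$ other work.

By (a) and induction over time, Step 3 admits exactly the arcs of the admission rule, at the right moments. So the algorithm does follow the trajectory.

*Proof of (a).* Let $e=(i,j)$ be admitted at time $\tau$ with grade $a$. Then $\sigma_e=\theta^aL_e\le L_e/32$, and Theorem 1(c) and (d) give $L_e\le15n$. Let $\Delta$ be the least scale with $L_e\le16\Gamma\Delta$.

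We first show that $i$ and $j$ lie in a common cell of this scale. If $\Delta\ge2$, then $L_e>8\Gamma\Delta$, and Theorem 1(d) gives $d_\tau(i,j)\ge L_e/4>\Gamma\Delta$. So $i$ and $j$ share a tag, as they also do if $\Delta=1$.

Since $d_\tau(i,j)<16\Gamma\Delta$, both nodes lie in the home of $i$ in the cover of that radius. Since $\tau r_e\le17n$, the arc was live at the last revision. Lemma 2 now supplies a common origin, and hence a common cell.

By (6), their two items satisfy $\hat\sigma(\tau)\le16\Gamma\theta^a\Delta+2\varepsilon$. As $\varepsilon\le\theta^a\Delta$, condition (8) holds at any time $t$ with $\hat\sigma(t)\le\hat\sigma(\tau)+\varepsilon$.

If $\tau\hat r>-\varepsilon$, this is true for every $t\le\tau$. So the scan made when the later item was created reports $e$.

If $\tau\hat r\le-\varepsilon$, then after Step 2.3 one of the two items is resting. Its restricted scan was made at or after time $\tau/(1+\eta)$. Compare this scan with the creation scan of the later item, and let $t$ be the time of whichever came last. Both items were present for that scan. We have $t\hat r\le-\varepsilon/2$, and by (6),

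$$\hat\sigma(t)-\hat\sigma(\tau)=(\tau-t)|\hat r|\le\eta\tau|\hat r|\le\varepsilon .$$

So that scan reports $e$.

*Proof of (b).* By Lemmas 1–3, each node has $O^*(1)$ items. This bounds the scans of Step 2.2, and also their reports of any one arc.

By Lemma 3, every pair chosen in Step 2.3 contains an old item. An item is old only while $\tau$ grows by a factor $n^{12}$, and successive choices of it are a factor $1+\eta$ apart. So it is chosen $O(\eta^{-1}\log n)=O^*(1)$ times while old. This gives $O^*(n)$ restricted scans.

A restricted scan reports $(i,j)$ only when $i$ or $j$ has an old item, again by Lemma 3. Such times lie in $O^*(1)$ intervals of the form $[n^{-12}T,T]$. In each interval, each of the $O^*(1)$ items of $i$ and $j$ makes $O^*(1)$ restricted scans.

*Proof of (c).* Suppose $e$ is reported at grade $a\ge2$. By (8), (6) and (4), at that moment

$$\sigma_e\le22\Gamma\theta^a\Delta<\theta^{a-1}\Delta\le\theta^{a-1}L_e .$$

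Comparing with (3), we get

$$X_a\cap E_{a-1}=\emptyset. \tag{9}$$

We next show that $X_a$ belongs to a small family of sets which depends only on the costs.

Store the items of each cell in weighted sets, one for each side and each of the $O^*(1)$ offsets $\zeta$. A column item has weight $\psi_j$ and a row item has weight $-\psi_i$. A scan then consists of $O^*(1)$ *ranges*, each of the form

$$\{j\text{ in a given set}: c_{ij}+w_j\le z\}, \tag{10}$$

or the same with rows and columns exchanged. By (b), the number of items plus ranges is at most a fixed bound $K$ with $n\le K=O^*(n)$.

Number the ranges in order of occurrence. For each range, record its node, set and grade. For each item, record its node, its set, and the first and last range during its life. Numbering the sets from 1 to $K$, this takes $O(K\log n)$ bits.

Given these data, $X_a$ is determined by the signs of at most $K^2$ affine functions $c_{ij}+w-z$ of at most $K$ real variables, namely the weights and thresholds. An arrangement of $K^2$ hyperplanes in $\mathbb R^K$ has $K^{O(K)}$ faces. So $X_a$ lies in a fixed family of $2^{O(K\log n)}$ sets.

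A fixed set $X$ misses $E_{a-1}$ with probability at most $\exp(-p_{a-1}|X|)$. By a union bound, with high probability every member of the family which misses $E_{a-1}$ has size $O(K\log n/p_{a-1})$. With (9) this gives

$$p_a|X_a|=O(qK\log n)=O^*(n).$$

For $a=1$ we have $p_1|X_1|\le p_1n^2\le q$.

*Proof of (d).* There are five tasks.

*Retrieving arcs.* We show how to sample a range $Q$ of the form (10), taking each member independently with probability $p$.

Give every item a random key in $[0,1)$ with $\Theta(\log n)$ bits. For each set, keep a subset for every binary prefix of the keys in it. One query tells whether such a subset meets $Q$. So $O(\log n)$ queries find the member of $Q$ with the next key after any given value.

Let $\lambda$ be a large constant times $\log n$. List the first $\lambda$ members of $Q$ in key order. If there are fewer, sample them directly. Otherwise let $\kappa$ be the last key listed.

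The ranges belonging to the trajectory do not depend on the keys. By Chernoff's bound, with high probability, for all these ranges $\kappa$ lies between $\lambda/(2|Q|)$ and $2\lambda/|Q|$, and no interval of length $\kappa$ holds more than $4\lambda$ keys of $Q$.

Cut $[0,1)$ into intervals of length $\kappa$, and give each interval $4\lambda$ numbered slots. There are $O(|Q|)$ slots. Select each with probability $p$. For a selected slot with number $m$, retrieve the $m$th member of $Q$ in its interval, if there is one. Every member has exactly one slot, so the sample has the required law. The expected cost is $O^*(1+p|Q|)$ queries and $O^*(n)$ other work.

The sets $E_a$ are drawn during the run. The coin tossed for $e$ at its first report at grade $a$ decides whether $e\in E_a$. If $e$ is retrieved at a later report at that grade, it is ignored. We recognize this case by going through the list of earlier items and ranges. Since no coin is examined before its first report, this is equivalent to drawing the $E_a$ in advance.

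By (b) and (c), the sum of $1+p_a|Q|$ over all ranges is $O^*(n)$ with high probability. Stop the run if this bound is exceeded. The expected number of queries and retrieved arcs is then $O^*(n)$. By Markov's inequality, the actual number is $O^*(n)$ with probability at least $3/4$. In particular, $|H|=O^*(n)$.

*Finding the pairs of Step 2.3.* We use a theorem of Eppstein [7]. Given structures supporting insertion, deletion and nearest neighbor queries for a function of two variables, the minimum of that function over the product of two changing sets can be maintained with $O(\log^2n)$ amortized operations on those structures per change. We apply this to $\hat r$ on the active items of each cell. There are $O^*(n)$ changes.

*Revising walks.* For items in an auxiliary cell, Theorem 1(b) and $|F-\tau\psi|\le4D=24n$ give

$$|\tau\hat r-\tau r_e|\le50n .$$

Every revision occurs at a change of a cluster, or at the first time some $\sigma_e$ reaches $3n^{10}$. These $O^*(n^2)$ possible times do not depend on $R$. So with high probability no $\tau r_e$ is within $50n$ of $R$ at any of them. Then at a revision each of the tests $\sigma_e\le R$ and $\tau\hat r\le R$ decides exactly whether $e$ is live.

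The first test identifies the held walks that contain a dead arc. A held walk which still lies in its graph is still least. We compute the others, and those of new clusters, in order of increasing length.

The least walk of $v$ of length $l$ is obtained by extending the least walk of length $l-1$ among those of its live neighbors in $C$. Every live arc was live at the previous revision. By Lemma 2, its ends therefore share an auxiliary cell. We leave the membership of these cells unchanged until the revision is complete.

Within each auxiliary cell, keep a subset of the items for every cluster, ranking, length and binary prefix of a rank sequence. It holds the items whose nodes have a held walk of that kind with that prefix. These subsets are updated as each walk is recomputed or discarded.

One query, followed by the second test, tells whether $v$ has a live neighbor in such a subset. Descending through the prefixes in each auxiliary cell of $v$ finds the required neighbor. Each walk and each item costs $O^*(1)$ pricing operations. Inspecting all held walks takes $O^*(n)$ other work per revision.

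*Maintaining clusters.* This needs no pricing operations, since $d_\tau$ depends only on past prices.

To follow one pair $(u,v)$ exactly, keep the past values of $y_u-y_v$, weighted by their durations, in a search tree with partial sums. The tree represents the convex function $\Phi(k)=\int_0^t|y_u-y_v-k|$. If the current difference is $f$, then

$$d_\tau(u,v)=\min_k\{\Phi(k)+(\tau-t)|f-k|\}$$

until the next admission. Binary search finds when this reaches a given radius. Following a pair thus costs $O^*(n)$ over the whole run.

To decide which pairs to follow, we use Indyk's theorem [11]. There is a random linear map with $O(\log n)$ coordinates from which the $\ell_1$ norm of a fixed vector is estimated within a factor $1\pm1/5$, except with probability $n^{-b}$ for any desired constant $b$.

Replacing the best constant $k$ in $d_\tau$ by the mean of $y_u-y_v$ at most doubles the integral. The result is the $\ell_1$ norm of a vector with one coordinate for each interval between admissions. We keep the image of the vector of interval lengths and, for each node, the image of its prices multiplied by these lengths. By linearity, $O^*(1)$ work then gives an estimate between $d_\tau(u,v)$ and $3d_\tau(u,v)$. The pairs and times at which estimates are needed do not depend on the map.

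A node examines level $k$ once, when all higher levels have failed for it. It estimates its distance to each member of $S_k$, and follows exactly those with estimate below $3\rho_k$. When a cluster is opened, its center does the same for all nodes, with bound $6\rho_k$.

In each followed pair, the center is within $6\rho_k$ of a $k$-sparse node. By the proof of Lemma 1 there are $O^*(n)$ such pairs. There are $O^*(n^2)$ estimates in all.

*Advancing time.* Between admissions, $Y$, $\sigma_e$ and $L_e$ are linear in $\tau$. Each remaining event time is therefore found by one division. We keep the $O^*(n)$ pending events in a priority queue and recompute all of them after each admission. For a newly watched arc, $L_e$ is computed from the stored prices in $O^*(n)$ steps. Together with Remark 1, this is $O^*(n^2)$ work, and (d) is proved.

Finally, abandon any run which exceeds these bounds. When a run stops, put all columns in one set with weights $y_j$ and query every row. This checks that no slack is negative, and so certifies that $M$ is optimal. If the run was abandoned or the check fails, start again with fresh random choices. By Theorem 1(a) and statements (a)–(d), each run succeeds with probability at least $1/2$. We have proved the following.

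THEOREM 2. *For every real $n\times n$ cost matrix, the algorithm returns an optimal assignment and an optimal dual solution. The expected number of pricing operations is $n\cdot2^{O((\log n)^{2/3})}$. The expected number of other steps, with real arithmetic and comparisons at unit cost, is $n^2\cdot2^{O((\log n)^{2/3})}$.*

## III. COMPUTATIONAL CONSIDERATIONS

We record what Theorem 2 gives under several kinds of access to the costs.

1. The exponent in the number of pricing operations cannot be lowered. Suppose two rows are never inserted and never make a query. Then nothing is known about their costs, and exchanging their columns may improve the answer. So $\Omega(n)$ operations are necessary.

2. If the matrix is stored explicitly, a query takes $O(n)$ steps. AP with real costs is then solved in $n^{2+o(1)}$ expected arithmetic operations and comparisons, against $O(n^3)$ in [6] and [10]. The only optimization routine needed is Dijkstra's algorithm.

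3. If the costs are distances between points, Theorem 2 gives an exact minimum-cost matching with $n^{1+o(1)}$ operations on dynamic weighted nearest neighbor structures. No bound on the spread, the dimension or the coordinates is needed. As far as the number of operations is concerned, this answers the question stated in [12].

4. The relaxed problems of [10], in which Column $j$ receives $b_j$ rows and $\sum_j b_j=n$, have the same bounds. Replace Column $j$ by $b_j$ copies, and in each set store only the copy of least weight.

### Quantum Queries

Suppose that the matrix is read through a quantum oracle which returns a whole entry in one query. For unweighted bipartite matching, Blikstad et al. [1] obtained $n^{3/2}$ queries up to logarithmic factors. For integer costs, Senge [13] reports $n^{11/6}$ queries, up to factors logarithmic in $n$ and in the largest cost.

COROLLARY. *AP can be solved with bounded error by $n^{3/2+o(1)}$ quantum queries to the cost matrix, independently of the length of its entries.*

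*Proof.* Stop the algorithm after ten times the bound on its expected number of pricing operations. Insertions and deletions do not read the matrix. A pricing query is a minimum over at most $n$ entries with known weights. By the algorithm of Dürr and Høyer [5], repeated $O(\log n)$ times, it can be answered with $O(\sqrt n\log n)$ quantum queries and error probability $n^{-3}$. A union bound completes the proof. ∎

The exponent is again best possible, since bipartite matching already needs $\Omega(n^{3/2})$ quantum queries [17].

## IV. CONCLUDING REMARKS

Hung and Rom observed on random problems that restoring the column constraints costs only a few times as much pricing as solving the relaxation. Theorem 2 shows that, with a different algorithm, the factor is $n^{o(1)}$ for every real cost matrix.

The result has three limitations. First, the work outside the pricing operations is $n^{2+o(1)}$, since the basis is rebuilt after every admission. We therefore do not obtain a subquadratic running time for geometric matching, and the Corollary bounds quantum queries but not quantum time. Second, the algorithm uses column minima as well as row minima, and we have not shown that row minima alone suffice. Third, the factor $2^{O((\log n)^{2/3})}$ is large. We have made no computational tests and claim no practical advantage.
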